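# Exact Reconstruction of Hamilton-Jacobi Reachability Values for Decoupled Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamilton-Jacobi reachability determines whether a system can be kept out of a target throughout a time interval, against an adversary. For decoupled systems with an intersection target, Chen and Tomlin proposed a formula that rebuilds the value function from low dimensional solutions. We show that this formula can declare an unsafe state safe, and we prove a replacement that holds for every such game with bounded Lipschitz dynamics. The value is a supremum over finite protocols, each evaluated by solving equations of single components only. When the horizon, the component dimension and the bounds on the data are fixed, an $\varepsilon$-optimal protocol at a given state can be found in time linear in the number of components, plus a term depending only on $\varepsilon$. This term is doubly exponential. Under the exponential time hypothesis, that is unavoidable for components of dimension at least three. For two classes of games, one of which contains quadrotor collision avoidance against a pursuer that is no stronger on any axis, two low dimensional equations per component give the value exactly.

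## I. Introduction

In a reachability game, one player tries to steer a system into a target set and the other tries to keep it out. The value function of the game solves a Hamilton-Jacobi partial differential equation (HJ PDE) [2]. The cost of solving this equation on a grid is exponential in the state dimension, so it is natural to look for structure that lowers the dimension.

Chen and Tomlin [1] studied systems made of $N$ independent components, where the target is reached when all components are in their own targets at once. Their main theorem states that the value function can be read off from $N$ fixed-time value functions, one for each component. Chen et al. [6] extended the decomposition of fixed-time reachable sets to subsystems with shared states and controls. For avoidance of an intersection target over an interval, they take a union of fixed-time sets under a nonemptiness condition. Section IV gives a counterexample to both of these statements about intervals.

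Other decompositions solve different problems. Projection and state-dependency methods over-approximate the reachable set [7], [8]. Unions of products of planar sets over-approximate the drivable area of a point mass [9]. Festa and Vinter [10] split a target that is a union. Hirsch, Sharpless and Herbert [11] split a composite task exactly into simpler tasks on the same state space. We know of no earlier valid reconstruction for general decoupled games, and no earlier algorithm for them whose cost at fixed accuracy is polynomial in $N$.

This paper gives both, under the hypotheses of [1] with compact control sets.

- Theorem 1 reconstructs the value exactly from component equations. For a fixed horizon, component dimension and data bound, it also approximates the value at a given state in time linear in $N$.
- Theorem 2 shows that the exponential number of components used in Theorem 1 is necessary. Under the exponential time hypothesis, so is its doubly exponential dependence on the accuracy.
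- Theorem 3 gives an exact formula at the order of cost claimed in [1], for two classes of games. It also shows that the condition defining the first class cannot be weakened.

Several tools are borrowed. Lemma 2 is a componentwise form of the extremal shift of Krasovskii and Subbotin [13], and the auxiliary game built from the Hamiltonian follows [14]. Lemma 3 is a counting argument of the kind used in model checking [15]. The protocols are modeled on those of communication complexity [16].

## II. Problem Formulation

**Definition 1 (Decoupled system [1]).** A decoupled system has state $z=(x_1,\dots,x_N)$, with $x_i\in\mathbb R^{n_i}$, and dynamics
$$\dot x_i=f_i(x_i,u_i,d_i),\qquad u_i\in\mathcal U_i,\quad d_i\in\mathcal D_i. \tag{1}$$
Player 1 chooses $u\in\prod_i\mathcal U_i$ and Player 2 chooses $d\in\prod_i\mathcal D_i$. The target is $\{l\le0\}$, where $l(z)=\max_i l_i(x_i)$.

We assume that the control sets are compact and that each $f_i$ is uniformly continuous. We fix $\bar n\ge\max_i n_i$ and $L\ge1$ such that $|f_i|\le L$ and both $f_i$ and $l_i$ are $L$-Lipschitz in $x_i$. The functions $l_i$ need not be bounded. We write $\tau\in[0,T]$ for the length of the horizon, which is $-t$ in the notation of [1].

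Player 1 uses measurable controls and Player 2 uses nonanticipative strategies $\gamma$. With $\xi$ the resulting trajectory from $z$, the value function is
$$V(\tau,z)=\inf_\gamma\sup_{u(\cdot)}\min_{0\le s\le\tau}l(\xi(s)). \tag{2}$$
We seek to recover $V$ from equations posed in the spaces $\mathbb R^{n_i}$.

**Remark 1.** The set $\{V\le0\}$ is the backwards reachable set when the sets $f_i(x_i,u_i,\mathcal D_i)$ are convex. Without convexity the two can differ on the zero level [12]. Our results concern $V$ and do not need this assumption.

## III. Solution

### A. HJ Reachability: Full and Fixed-Time Formulations

The Hamiltonians are
$$H_i(x,p)=\max_{u_i}\min_{d_i}p\cdot f_i(x,u_i,d_i),\qquad H(z,p)=\sum_iH_i(x_i,p_i).$$
They are positively homogeneous in $p$. For a Lipschitz function $\phi$, define
$$S_\tau\phi(z)=\inf_\gamma\sup_u\phi(\xi(\tau)),\qquad R_\tau\phi(z)=\inf_\gamma\sup_u\min\Big\{\phi(\xi(\tau)),\min_{s\le\tau}l(\xi(s))\Big\}.$$
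Thus $V(\tau,\cdot)=R_\tau l$. The same operators for component $i$ alone, with $l_i$ in place of $l$, are written $S^i_\tau$ and $R^i_\tau$.

We use the following standard facts [2]–[5]. Both families of operators are semigroups. The functions $S_\tau\phi$ and $R_\tau\phi$ are the Lipschitz viscosity solutions of, respectively,
$$D_\tau w=H(z,D_zw),\qquad w(0,\cdot)=\phi, \tag{3}$$
$$\max\{D_\tau w-H(z,D_zw),\ w-l\}=0,\qquad w(0,\cdot)=\min\{\phi,l\}. \tag{4}$$
Lipschitz sub- and supersolutions of these equations obey the comparison principle. The function $V$ is also the viscosity solution of the equation studied in [1],
$$D_\tau V=\min\{0,H(z,D_zV)\},\qquad V(0,\cdot)=l. \tag{5}$$
These facts are usually stated for bounded data. They extend to Lipschitz data by truncation, since speeds are bounded.

Player 2 may run an independent strategy in each component, so
$$S_\tau\big[\max_i\phi_i\big](z)\le\max_iS^i_\tau\phi_i(x_i) \tag{6}$$
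for functions $\phi_i$ of $x_i$. Put $V_i(s,\cdot)=S^i_sl_i$. Then (6) gives
$$V(\tau,z)\le\overline V(\tau,z):=\min_{0\le s\le\tau}\max_iV_i(s,x_i). \tag{7}$$
Theorem 1 of [1] asserts that $V(\tau,z)=\max_iV_i(s,x_i)$ for a particular $s\in[0,\tau]$. This would force equality in (7), and the algorithm of [1] returns $\overline V$. However, (7) lets Player 1 use a different control for each $s$, whereas in (2) one control must work at all times.

### B. HJ Reachability: Protocol Formulation

At every moment some component must be outside its target. A protocol assigns this duty, and lets components send messages that determine later assignments.

**Definition 2 (Protocol).** A protocol $\Pi$ is a finite tree built by the three rules below. Each rule names a component $g$ and defines a duration and functions $W_i^\Pi$ on $\mathbb R^{n_i}$. In each rule, $i$ ranges over the components other than $g$.

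1. $\mathrm{Stop}(g)$ has duration $0$, with $W_g^\Pi=l_g$ and $W_i^\Pi=+\infty$.
2. $\mathrm{Guard}(g,h;\Pi')$, for $h\ge0$, adds $h$ to the duration of $\Pi'$, with
$$W^\Pi_g=R^g_hW_g^{\Pi'},\qquad W^\Pi_i=S^i_hW_i^{\Pi'}.$$
3. $\mathrm{Report}(g;\Pi_1,\dots,\Pi_r)$, for protocols of equal duration, has that same duration, with
$$W^\Pi_g=\max_aW_g^{\Pi_a},\qquad W^\Pi_i=\min_aW_i^{\Pi_a}.$$

Here $S_h^i(+\infty)=+\infty$ and $R^i_h(+\infty)=R_h^il_i$.

In a report, component $g$ chooses the continuation from its own state, and the others must be ready for every choice. Each $W_i^\Pi$ is obtained by solving (3) and (4) for component $i$ alone. It is either Lipschitz or identically $+\infty$, and it is $+\infty$ if $\Pi$ never names $i$.

We first show that every protocol gives a valid safety guarantee.

**Lemma 1.** If $\Pi$ has duration $\tau$, then $\min_iW_i^\Pi(x_i)\le V(\tau,z)$ for all $z$.

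*Proof.* We use induction on $\Pi$. For a stop, $l_g\le l$. For a report, choose $a$ maximizing $W_g^{\Pi_a}(x_g)$. Then $W_i^\Pi(x_i)\le W_i^{\Pi_a}(x_i)$ for every $i$, and the claim follows from that for $\Pi_a$.

For a guard, let $w_g(s,\cdot)=R_s^gW_g^{\Pi'}$, and let $w_i(s,\cdot)=S_s^iW_i^{\Pi'}$ for $i\ne g$. Let $I$ index those that are finite. Each is a viscosity subsolution of $D_sw_i=H_i(x_i,Dw_i)$. We claim that $w=\min_{i\in I}w_i$ is a subsolution of (3).

Suppose $w-\varphi$ has a strict local maximum at $(s_0,z_0)$, with $\varphi\in C^1$ and $0<s_0<h$. The functions $G_\nu(r)=-\nu^{-1}\log\sum_{i\in I}e^{-\nu r_i}$ have positive partial derivatives and converge uniformly to $\min_ir_i$ as $\nu\to\infty$. Hence
$$G_\nu\big((w_i(s_i,x_i))_{i\in I}\big)-\varphi(s,z)-\nu\sum_{i\in I}(s_i-s)^2$$
has local maxima at points with $s_i,s\to s_0$ and $z\to z_0$.

At such a point, freeze all variables except $(s_i,x_i)$ and invert $G_\nu$ in its $i$th argument. This gives a $C^1$ function touching $w_i$ from above, whose gradient is a positive multiple of $(2\nu(s_i-s),D_{x_i}\varphi)$. By homogeneity,
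$$2\nu(s_i-s)\le H_i(x_i,D_{x_i}\varphi),\qquad i\in I.$$
Differentiating in the remaining variables gives $D_s\varphi=\sum_{i\in I}2\nu(s_i-s)$, and $D_{x_i}\varphi=0$ for $i\notin I$. Summing and letting $\nu\to\infty$ proves the claim.

Since $w\le w_g\le l_g\le l$, the function $w$ is a subsolution of (4). By induction, $w(0,\cdot)\le V(\tau-h,\cdot)$. Comparison gives $w(h,\cdot)\le R_hV(\tau-h,\cdot)=V(\tau,\cdot)$. ∎

For the converse we introduce a finite game whose error does not grow with $N$. Fix $\tau\in(0,T]$ and a state of interest. After translating coordinates and subtracting a common constant from the $l_i$, we may assume that this state is $z=0$ and that $l(0)=0$.

Let $0<\delta\le1/2$, $k=\lceil\tau/\delta^2\rceil$ and $h=\tau/k\le\delta^2$. Choose $\delta$-nets $Y_i,Q_i,F_i$ inside the closed balls of $\mathbb R^{n_i}$ centered at $0$ with radii $LT,1,L$. The nets depend only on $n_i$ and have $O(\delta^{-n_i})$ points.

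Round $l_i$ on $Y_i$, and $H_i$ on $Y_i\times Q_i$, to multiples of $\delta$. Call the resulting tables $\hat l_i$ and $\hat H_i$. The *type* of component $i$ is $(n_i,\hat l_i,\hat H_i)$. Extend the tables to $|y|\le LT$ by a fixed nearest-point rule. Then
$$|\hat l_i(y)-l_i(y)|\le(L+1)\delta,\qquad|\hat H_i(y,q)-H_i(y,q)|\le(L+1)\delta. \tag{8}$$

The finite game on a nonempty set $J$ of components starts at $y=0$ and has $k$ rounds. In each round, Player 1 picks $q_i\in Q_i$ for all $i\in J$. Player 2 then picks velocities $v_i\in F_i$ that are *admissible*, meaning
$$q_i\cdot v_i\ge\hat H_i(y_i,q_i)-(L+2)\delta.$$
The position moves to $y+hv$, so $|y_i|\le LT$ throughout. With $\hat l^J(y)=\max_{i\in J}\hat l_i(y_i)$, the value with $j$ rounds left is defined by
$$\hat V^J_0=\hat l^J,\qquad\hat V^J_{j+1}(y)=\min\Big\{\hat l^J(y),\ \max_q\min_{v\text{ admissible}}\hat V^J_j(y+hv)\Big\}. \tag{9}$$
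We measure the distance between a true state and a position by $\rho(e)=\sqrt{|e|^2+\delta^2}$.

**Lemma 2.** There is a constant $C_1$, depending only on $L$, such that the following hold for all $i$, all $x\in\mathbb R^{n_i}$ and all $|y|\le LT$.

(a) There is $q\in Q_i$ such that every admissible $v$ satisfies
$$S^i_h[\rho(\cdot-y-hv)](x)\le(1+C_1h)\rho(x-y).$$

(b) For every $q\in Q_i$ there is an admissible $v$ such that
$$S^i_h[-\rho(\cdot-y-hv)](x)\ge-(1+C_1h)\rho(x-y).$$

*Proof.* Put $e=x-y$ and $p=D\rho(e)$. We have $|p|\le1$ and $\|D^2\rho\|\le1/\delta$. For every trajectory from $x$ and every $v\in F_i$, Taylor's formula gives
$$\rho(\xi_i(h)-y-hv)=\rho(e)+\int_0^hp\cdot\big(f_i(x,u_i(s),d_i(s))-v\big)\,ds+E,$$
where $|E|\le L^2h^2/2+2L^2h^2/\delta\le3L^2h\delta$.

The game with payoff $\int_0^h\pm p\cdot f_i(x,u_i,d_i)\,ds$ has value $hH_i(x,\pm p)$. Indeed, Player 1 can use a constant control and Player 2 a measurable pointwise best reply. Since $|H_i(x,\pm p)-H_i(y,\pm p)|\le L|e|$ and $|e|,\delta\le\rho(e)$, we obtain
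$$S_h^i[\pm\rho(\cdot-y-hv)](x)=\pm\rho(e)+h\big(H_i(y,\pm p)\mp p\cdot v\big)+O(h\rho(e)). \tag{10}$$
The implied constants in this proof depend only on $L$.

For (a), take $q$ within $\delta$ of $p$. By (8), every admissible $v$ satisfies $p\cdot v\ge H_i(y,p)-O(\delta)$. Apply (10) with the upper sign.

For (b), let $u^*$ attain the maximum in $H_i(y,q)$, and let $d^*$ minimize $-p\cdot f_i(y,u^*,\cdot)$. Take $v\in F_i$ within $\delta$ of $f_i(y,u^*,d^*)$. Then $q\cdot v\ge H_i(y,q)-\delta$, so $v$ is admissible by (8). Also $-p\cdot v\le H_i(y,-p)+\delta$. Apply (10) with the lower sign. ∎

Part (b) shows in particular that admissible replies always exist. Write $[N]=\{1,\dots,N\}$ and $\lambda=(L+1)^2e^{C_1T}$.

**Corollary 1.** We have $V(\tau,0)\le\hat V_k^{[N]}(0)+\lambda\delta$. Moreover, for every nonempty $J$ there is a protocol $\Pi$ of duration $\tau$, naming only components in $J$, such that
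$$\min_iW_i^\Pi(0)\ge\hat V_k^J(0)-\lambda\delta.$$

*Proof.* Let $\lambda_j=(L+1)^2(1+C_1h)^j$, so that $\lambda_j\le\lambda$ for $j\le k$. By (8),
$$|l_i(x)-\hat l_i(y)|+L^2h\le\lambda_0\rho(x-y). \tag{11}$$

*Upper bound.* We show by induction that, for all $z$ and all positions $y$ with $j$ rounds left,
$$V(jh,z)\le\hat V_j^{[N]}(y)+\lambda_j\max_i\rho(x_i-y_i).$$
Since $V\le l$, inequality (11) handles $j=0$. At every later step it also handles the first term of the minimum in (9).

For the second term, choose each $q_i$ by Lemma 2(a), and let $v$ be an optimal reply to $q$. Using $R_h\le S_h$, the induction hypothesis and (6),
$$\begin{aligned}V((j+1)h,z)&\le\hat V_j^{[N]}(y+hv)+\lambda_j\max_iS_h^i[\rho(\cdot-y_i-hv_i)](x_i)\\&\le\max_{q}\min_{v}\hat V_j^{[N]}(y+hv)+\lambda_{j+1}\max_i\rho(x_i-y_i).\end{aligned}$$

*Lower bound.* We construct protocols $\Pi_j(y)$ of duration $jh$ such that
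$$W_i^{\Pi_j(y)}(x)\ge\hat V_j^J(y)-\lambda_j\rho(x-y_i)\qquad\text{for all }i\in J,\ x\in\mathbb R^{n_i}. \tag{12}$$
Given $y$, let $g\in J$ maximize $\hat l_g(y_g)$. Take $\Pi_0(y)=\mathrm{Stop}(g)$, which satisfies (12) by (11).

To define $\Pi_{j+1}(y)$, fix a maximizing $q$ in (9). The components $i\in J$ report one after another, each choosing an admissible $v_i$. After the reports $v=(v_i)$, the protocol continues with
$$\Pi^v=\mathrm{Guard}(g,h;\Pi_j(y+hv)).$$

Fix $i\in J$ and $x$, and choose $v_i^*$ by Lemma 2(b). Component $i$ takes a maximum at its own report and a minimum at all others. Therefore
$$W_i^{\Pi_{j+1}(y)}(x)\ge\min_{v:\,v_i=v_i^*}W_i^{\Pi^v}(x).$$
Every admissible $v$ satisfies $\hat V_j^J(y+hv)\ge\hat V^J_{j+1}(y)$. When $v_i=v_i^*$, the induction hypothesis and Lemma 2(b) thus give
$$S_h^iW_i^{\Pi_j(y+hv)}(x)\ge\hat V_{j+1}^J(y)-\lambda_{j+1}\rho(x-y_i).$$
This proves (12) for $i\ne g$. For $i=g$, use in addition the bound $R_h^g\phi\ge\min\{S_h^g\phi,\ l_g-L^2h\}$, inequality (11), and $\hat l_g(y_g)\ge\hat V_{j+1}^J(y)$.

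Taking $j=k$ and $z=y=0$ gives both statements, since $\rho(0)=\delta$. ∎

The finite game still involves all $N$ components. The next lemma removes all but boundedly many. Let $M=\max_i|Q_i||F_i|$.

**Lemma 3.** Let $J\subseteq I$ be nonempty sets of components. Suppose that, for each type, $J$ contains either all members of $I$ of that type or at least $M^k$ of them. Then $\hat V_k^J(0)\ge\hat V_k^I(0)$.

*Proof.* The *label* of a component is its type together with its current position. Consider positions $y^I$ and $y^J$ of the two games with $j$ rounds left. Let $c_I(\sigma)$ and $c_J(\sigma)$ count the components with label $\sigma$. We prove by induction on $j$ that
$$c_J(\sigma)\ge\min\{c_I(\sigma),M^j\}\quad\text{for all }\sigma \tag{13}$$
implies $\hat V_j^J(y^J)\ge\hat V_j^I(y^I)$.

By (13), every label present in $I$ is present in $J$. Hence $\hat l^J(y^J)\ge\hat l^I(y^I)$. This settles $j=0$ and the first term in (9).

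Let $j\ge1$ and fix a maximizing move of Player 1 in the game on $I$. Call $\sigma$ *crowded* if $c_J(\sigma)\ge M^j$. Player 1 moves in the game on $J$ as follows.

- If $\sigma$ is not crowded, then $c_J(\sigma)\ge c_I(\sigma)$. Match the members of $I$ with this label to distinct members of $J$ with this label, and copy their moves. Unmatched members move arbitrarily.
- If $\sigma$ is crowded, with nets $Q$ and $F$, assign each $q\in Q$ to at least $|F|M^{j-1}$ members of $J$ with this label.

Take any admissible reply in the game on $J$. We build one in the game on $I$. A matched component copies the reply of its partner. A component with crowded label $\sigma$ and move $q$ takes the most frequent reply among the members of $J$ with label $\sigma$ and move $q$. At least $M^{j-1}$ members of $J$ share that reply.

Consider a label $\sigma'$ after the round. If some member of $I$ reached it from a crowded label, then at least $M^{j-1}$ members of $J$ have it. Otherwise, all members of $I$ with label $\sigma'$ have distinct partners in $J$ with that label. So (13) holds with $j-1$, and the induction hypothesis completes the step. ∎

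These lemmas give the main result. An *operation* below is an arithmetic or memory operation, a comparison, or one evaluation of some $H_i$ or $l_i$.

**Theorem 1.** For every decoupled system as in Section II, every $\tau\in[0,T]$ and every $z$,
$$\boxed{\,V(\tau,z)=\sup_\Pi\ \min_iW_i^\Pi(x_i)\,} \tag{14}$$
where $\Pi$ ranges over the protocols of duration $\tau$.

Moreover, there is a constant $C$, depending only on $\bar n$, $L$ and $T$, with the following property. Let $0<\varepsilon\le1/2$ and
$$K(\varepsilon)=\exp\big(C\varepsilon^{-2\bar n}\log(1/\varepsilon)\big).$$
At each $(\tau,z)$, the supremum is attained within $\varepsilon$ by a protocol that names at most $K(\varepsilon)$ components and has at most $e^{K(\varepsilon)}$ nodes. Such a protocol, and a number within $\varepsilon$ of $V(\tau,z)$, can be computed in at most
$$CN\varepsilon^{-2\bar n}+e^{K(\varepsilon)} \tag{15}$$
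operations.

*Proof.* For $\tau=0$, use a stop. Otherwise normalize as above and put $\delta=\varepsilon/(2\lambda)$. Implied constants in this proof depend only on $\bar n,L,T$.

Let $I=\{i:l_i(0)\ge-2L^2T-2\}$. A component with $l_i(0)=0$ has $\hat l_i\ge-L^2T-\delta$ everywhere, whereas a component outside $I$ has $\hat l_i<-L^2T-2+\delta$. So components outside $I$ never affect the payoff, and $\hat V_k^{[N]}(0)=\hat V_k^I(0)$.

Form $J\subseteq I$ by keeping $M^k$ components of each type, or all of them if there are fewer. Let $\Pi$ be the protocol of Corollary 1 for $J$. By Corollary 1, Lemma 3 and Lemma 1,
$$V(\tau,0)-2\lambda\delta\le\hat V_k^J(0)-\lambda\delta\le\min_iW_i^\Pi(0)\le V(\tau,0).$$
Thus $\Pi$ is $\varepsilon$-optimal and $|\hat V_k^J(0)-V(\tau,0)|\le\varepsilon/2$. Together with Lemma 1, this proves (14).

The tables of a component in $I$ have $O(\delta^{-2\bar n})$ entries, each with $O(1/\delta)$ possible values. The number of types in $I$ is therefore $\exp(O(\delta^{-2\bar n}\log(1/\delta)))$. Also $M^k=\exp(O(\delta^{-2}\log(1/\delta)))$. Hence $|J|\le K(\varepsilon)$ for large $C$.

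Computing the tables and grouping them by radix sort takes $O((N+\delta^{-1})\delta^{-2\bar n})$ operations. The game on $J$ has at most $M^{k|J|}$ plays. Solving it by exhaustive search and writing down $\Pi$ costs this number times a polynomial in $k$, $|J|$ and $1/\delta$. Enlarging $C$ gives the bound on nodes and (15). ∎

### C. Protocol Formulation Algorithm

The proof gives the following procedure at a state $z$.

1. Tabulate each $l_i$ and $H_i$ on the ball of radius $LT$ about $x_i$.
2. Discard the components whose $l_i(x_i)$ is too low to matter, and keep at most $M^k$ of each remaining type.
3. Solve (9) on the retained components and read off $\Pi$.
4. If a certificate is wanted, compute the functions $W_i^\Pi$ separately in each component.

By Lemma 1, the function $\min_iW_i^\Pi$ from step 4 is a lower bound for $V(\tau,\cdot)$ on the whole state space. By (14), all such certificates together recover the zero sublevel set exactly:
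$$\{z:V(\tau,z)\le0\}=\bigcap_\Pi\bigcup_i\{z:W_i^\Pi(x_i)\le0\}.$$

### D. Computation Time and Protocol Size: Lower Bounds

The cost of a full grid is exponential in $N$, whereas (15) is linear in $N$. The price is the dependence on $\varepsilon$. We now show that its form is forced. Recall that the exponential time hypothesis (ETH) [17] implies that 3-SAT on $\nu$ variables cannot be decided in time $2^{o(\nu)}$.

**Theorem 2.** Let $\bar n\ge2$ and $T=6$. There are $L$ and $c>0$, depending only on $\bar n$, such that the following hold for systems with these parameters.

(a) For every small $\varepsilon$, there are a system and a state at which every $\varepsilon$-optimal protocol of duration $T$ names at least $\exp(c\,\varepsilon^{-(\bar n-1)})$ components.

(b) Suppose $\bar n\ge3$ and ETH holds. Then no algorithm approximates $V(T,z)$ within $\varepsilon$ in time $N^{O(1)}\exp\exp\big(o(\varepsilon^{-(\bar n-2)})\big)$, even for explicitly given piecewise polynomial data.

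*Proof.* The notation in this proof is local, and distances are in the maximum norm.

*Construction.* Take integers $m\ge1$ and $k\ge2$, and let $X=[k]^m$. A *term* is a map $w$ from a nonempty subset of $X$ to $\{0,1\}$. A family of terms is *complete* if every map $X\to\{0,1\}$ extends one of them.

Put $\sigma=1/(4k)$ and $\eta=\sigma/(4m^2)$. For $\kappa\in X$ and $r_0,r_1\in[m]$, define
$$P(\kappa,r_0,r_1)=\kappa/k+4\eta\big((r_0-1)m+r_1\big)e_1\in\mathbb R^m,$$
where $e_1$ is the first basis vector. These points are at least $4\eta$ apart.

Call the times $5+j/(2mk)$, $j\in[2mk]$, *instants*. They are at least $8\eta$ from each other and from $5$. Index them as $t(b,r,a)$ with $(b,r,a)\in\{0,1\}\times[m]\times[k]$, and write $t_b(\kappa,r)=t(b,r,\kappa_r)$.

Given a family of terms, take one component for each term and one more, the *leader*. Each has a state $(\theta,y)\in\mathbb R^{1+m}$ that starts at $0$, with $\dot\theta=1$. Let $\beta$ be the tent function supported on $[0,1]$ with integral $1$. With $u,d\in[0,1]^m$, the remaining dynamics are
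$$\dot y=\big(\beta(\theta-1)+\sigma\beta(\theta-3)\big)d\quad\text{for a term},$$
$$\dot y=\big(\beta(\theta-2)+\sigma\beta(\theta-4)\big)u\quad\text{for the leader}.$$
Each component first moves to a *coarse position* in $[0,1]^m$ and later adds an offset in $[0,\sigma]^m$. Since $\sigma+\eta<1/(2k)$, we have:

$(*)$ If the final position is at distance less than $\eta$ from $P(\kappa,r_0,r_1)$, then $\kappa/k$ is the unique point of $X/k$ nearest to the coarse position.

Let $Z_w$ consist of the points $(t,P(\kappa,r,r))$ with $\kappa\in\operatorname{dom}w$, $r\in[m]$, and $t$ an instant other than $t_{w(\kappa)}(\kappa,r)$. Let $Z_0$ consist of the half-space $\{\theta\le5\}$ and the points $(\theta,P(\kappa,r_0,r_1))$ with $|\theta-t_b(\kappa,r_b)|\ge\eta$ for both $b=0,1$. The target functions of the terms and of the leader are
$$l_w=\min\{\eta,\operatorname{dist}(\cdot,Z_w)\},\qquad l_0=\max\{0,\eta-\operatorname{dist}(\cdot,Z_0)\}.$$
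They take values in $[0,\eta]$, and $L$ can be chosen to depend only on $m$. We claim that $V(6,0)=\eta$ if the family is complete, and $V(6,0)=0$ otherwise.

*Case 1: the family is complete.* Fix a strategy of Player 2. At time $2$, choose for each term a point $\kappa_w\in\operatorname{dom}w$ with $\kappa_w/k$ nearest to its coarse position. At time $4$, choose $r_w$ with $P(\kappa_w,r_w,r_w)$ nearest to its final position. By $(*)$, every other point $P(\kappa,r,r)$ with $\kappa\in\operatorname{dom}w$ is at distance at least $\eta$ from that position. Hence $l_w=\eta$ whenever $|\theta-t_{w(\kappa_w)}(\kappa_w,r_w)|<\eta$.

There are terms $w_0,w_1$ with a common point $\kappa=\kappa_{w_0}=\kappa_{w_1}$ and $w_b(\kappa)=b$. Otherwise some map $X\to\{0,1\}$ would differ from every $w$ at $\kappa_w$, contradicting completeness.

Player 1 moves the leader to $\kappa/k$ during $[2,3]$, and to $P(\kappa,r_{w_0},r_{w_1})$ during $[4,5]$. These choices use only the past. Then $l_0=\eta$ except in two time windows, and in those windows $l_{w_0}$ or $l_{w_1}$ equals $\eta$.

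*Case 2: some $\alpha:X\to\{0,1\}$ extends no term.* Player 2 moves each term to a point $\kappa_w/k$ with $w(\kappa_w)\ne\alpha(\kappa_w)$. At time $3$, let $\kappa/k$ be a point of $X/k$ nearest to the leader. Player 2 then moves each term to $P(\kappa_w,r_w,r_w)$. Here $r_w$ is a coordinate in which $\kappa_w$ and $\kappa$ differ, and is arbitrary if $\kappa_w=\kappa$.

Put $b=\alpha(\kappa)$. If $w(\kappa_w)=b$, then $\kappa_w\ne\kappa$. So the exceptional instant $t_{w(\kappa_w)}(\kappa_w,r_w)$ of a term is never of the form $t_b(\kappa,r)$. Thus every $l_w$ vanishes at all the instants $t_b(\kappa,r)$, $r\in[m]$.

If the leader ends at distance less than $\eta$ from one of the points $P$, then by $(*)$ that point is $P(\kappa,r_0,r_1)$ for some $r_0,r_1$. In that case $l_0$ vanishes at $t_b(\kappa,r_b)$. Otherwise $l_0$ vanishes at every instant. The claim follows.

*Proof of (a).* Take $m=\bar n-1$ and use all $2^{k^m}$ maps $X\to\{0,1\}$ as terms. This family is complete, and no proper subfamily is. A protocol that omits a term is also a protocol for the system without that term. By Lemma 1, it gives a value of at most $0$. So for $\varepsilon<\eta$, an $\varepsilon$-optimal protocol names every term. Choose the largest $k$ with $\eta>\varepsilon$.

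*Proof of (b).* Take $m=\bar n-2$. We can let Player 1 choose between two terms $w^0,w^1$ in a single component. Add a coordinate with $\zeta(0)=0$ and $\dot\zeta=\beta(\theta)u'$, where $u'\in[0,1]$, and use the target function
$$\max\{0,\ l_{w^0}-|\zeta|,\ l_{w^1}-|\zeta-1|\}.$$
After time $1$ this is at most $l_{w^b}$, where $b\in\{0,1\}$ is nearest to $\zeta$. Equality holds if $\zeta=b$. Thus $V(6,0)=\eta$ if some selection of terms is complete, and $V(6,0)=0$ otherwise.

Consider a 3-CNF formula on $\nu$ variables. Make three copies of the variables, and write the $j$th literal of every clause in the $j$th copy. Enforce equality of the copies by two-literal clauses. Replace each of these by two clauses, adding either sign of a variable from the remaining copy. Satisfiability is unchanged, and every clause now has one literal from each copy.

Take the least $k\ge2$ with $k^m\ge3\lceil\log_2(2\nu)\rceil$. Use three disjoint blocks of $\lceil\log_2(2\nu)\rceil$ elements of $X$ to encode one literal from each copy. Include the following components:

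- for each assignment of the three blocks that does not encode a clause, the term specifying that assignment;
- for each variable of the $j$th copy, a choice between the two terms stating that block $j$ encodes its positive or its negative literal.

A selection is a truth assignment. It is complete exactly when every clause contains a true literal. We have $N=O(\nu^3)$, and $\varepsilon=\eta/3$ satisfies $\varepsilon^{-m}=O(\log\nu)$. The supposed algorithm would decide 3-SAT in time $\nu^{O(1)}\exp(\nu^{o(1)})$, contradicting ETH. ∎

### E. HJ Reachability: Single Handoff Formulation

For some games the simplest protocols already suffice. Define
$$A_i(s,\cdot)=R^i_sl_i,\qquad B_i(s,\cdot)=\max_{0\le s'\le s}S^i_{s'}R^i_Tl_i.$$
Here $A_i$ is the margin that component $i$ can hold until time $s$. Likewise, $B_i$ is the margin that it can hold for a duration $T$, starting at a fixed time no later than $s$. Set
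$$\underline V(\tau,z)=\max\Big\{\max_iA_i(\tau,x_i),\ \max_{0\le s\le\tau}\max_{i\ne j}\min\{A_i(s,x_i),B_j(s,x_j)\}\Big\}. \tag{16}$$
Computing $A_i$ and $B_i$ takes two $n_i$-dimensional PDE solves. At a given state, (16) costs $O(N)$ per time step, since only the two largest $A_i$ and the two largest $B_j$ matter. The order of cost is therefore that of the algorithm in [1].

Call component $i$ *evader-dominant* if
$$H_i(x,p)=\max_{a}p\cdot\tilde f_i(x,a)$$
for a control system $\tilde f_i$ satisfying the assumptions of Section II. By uniqueness in (3) and (4), such a component may be replaced by this control system, steered by Player 1.

Say that component $i$ has the *escape property* if
$$V_i(s,x)=\max\{A_i(s,x),B_i(s,x)\}\qquad\text{for all }s\in[0,T]\text{ and all }x. \tag{17}$$
The inequality $\ge$ always holds, because $R_s^il_i\le S_s^il_i$ and $R^i_Tl_i\le S^i_{s-s'}l_i$. Condition (17) involves only low dimensional solutions.

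**Theorem 3.** Every decoupled system satisfies $\underline V\le V$. Equality holds for all $\tau\in[0,T]$ and all $z$ in each of the following cases:

(a) every component is evader-dominant and has the escape property;

(b) every $f_i$ is independent of the state and every $l_i$ is convex, with no convexity assumed of $H_i$.

Conversely, suppose an evader-dominant component lacks the escape property. Then equality fails when it is joined with two suitable scalar components that satisfy the conditions in (a).

*Proof.* The protocol in which $i$ guards throughout and then stops gives the value $A_i(\tau,x_i)$. For $i\ne j$ and $s'\le s\le\tau$, the protocol
$$\mathrm{Guard}\big(i,s';\mathrm{Guard}(j,\tau-s';\mathrm{Stop}(j))\big)$$
has $W_i\ge A_i(s,\cdot)$ and $W_j\ge S^j_{s'}R^j_Tl_j$. Lemma 1 gives $\underline V\le V$. For the reverse inequality, let $c<V(\tau,z)$. We show that $\underline V(\tau,z)>c$.

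*Case (a).* Some trajectory $\xi$ of the control system has $l>c$ on $[0,\tau]$. If one component has $l_i>c$ throughout, then $A_i(\tau,x_i)>c$. Otherwise, let $\alpha_i$ be the first time at which $l_i(\xi_i)\le c$, and choose $i$ with the largest $\alpha_i$.

Some $j$ has $l_j(\xi_j(\alpha_i))>c$. Necessarily $j\ne i$ and $\alpha_j<\alpha_i$. Choose $s\in(\alpha_j,\alpha_i)$ with $l_j(\xi_j(s))>c$. Then $A_i(s,x_i)>c$. At $x'=\xi_j(\alpha_j)$ we have
$$V_j(s-\alpha_j,x')>c\ge l_j(x')\ge A_j(s-\alpha_j,x').$$
By (17), $B_j(s-\alpha_j,x')>c$. Player 1 can steer $x_j$ to $x'$ in time $\alpha_j$, so $B_j(s,x_j)>c$.

*Case (b).* For convex Lipschitz initial data and a continuous state-independent Hamiltonian, Hopf's formula [18] expresses the solution of (5) as
$$V(\tau,z)=\sup\big\{a(z)+\tau\min\{0,H(Da)\}:\ a\text{ affine},\ a\le l\big\}.$$
So there is an affine $a\le l$, with gradient $p=(p_i)$, such that $a(z)+sH(p)>c$ for all $s\in[0,\tau]$.

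The convex inequalities $l_i-a<0$, $i\in[N]$, have no common solution. By the theorem of the alternative [19, Theorem 21.1], there are weights $\mu_i\ge0$ with sum $1$ such that $\sum_i\mu_il_i\ge a$ everywhere.

The variables are separate, so the numbers $b_i=\inf_x(\mu_il_i(x)-p_i\cdot x)$ are finite and $\sum_ib_i\ge a(0)$. If $\mu_i=0$, then $p_i=0$ and $b_i=0$, and we discard this index. For the other indices, $a_i(x)=(p_i\cdot x+b_i)/\mu_i$ is an affine minorant of $l_i$. Put
$$\psi_i(s)=a_i(x_i)+sH_i(Da_i).$$
By homogeneity, $\sum_i\mu_i\psi_i(s)\ge a(z)+sH(p)>c$. Hence the relatively open sets $\{\psi_i>c\}$ cover $[0,\tau]$.

A constant control attaining $H_i(Da_i)$ makes $a_i$ change at a rate of at least $H_i(Da_i)$, whatever Player 2 does. This has two consequences:

- if $\psi_i$ is nonincreasing, then $A_i(s,x_i)\ge\psi_i(s)$;
- if $\psi_i$ is increasing, then $A_i(\tau,x_i)\ge\psi_i(0)$ and $B_i(s,x_i)\ge\psi_i(s)$.

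If the sets of one kind alone cover $[0,\tau]$, evaluating at $\tau$ or at $0$ gives some $A_i(\tau,x_i)>c$. Otherwise, by connectedness, a set of the first kind meets a set of the second kind at some $s$. This gives $i\ne j$ with $A_i(s,x_i)>c$ and $B_j(s,x_j)>c$.

*Converse.* Suppose $V_1(s,x)>c>\max\{A_1(s,x),B_1(s,x)\}$. Add two components with $\dot x_2=\dot x_3=1$ and
$$l_2=c+s-x_2,\qquad l_3=c-s+x_3.$$
They satisfy (17), since $V_2=A_2$ and $V_3=B_3$.

Start at $z=(x,0,0)$. Then $l_2>c$ before time $s$, $l_3>c$ after time $s$, and Player 1 can make $l_1>c$ at time $s$. By compactness, $V(T,z)>c$. On the other hand, all $B_j(s',x_j)\le c$ for $s'\le s$, and all $A_i(s',x_i)\le c$ for $s'\ge s$. Hence $\underline V(T,z)\le c$. ∎

**Remark 2.** Under (17), the function $\overline V$ of [1] equals (16) with the restriction $i\ne j$ removed. To see this, let $A(s)=\max_iA_i(s,x_i)$ and $B(s)=\max_iB_i(s,x_i)$. Both are continuous, $A$ is nonincreasing, $B$ is nondecreasing, and $A(0)\ge B(0)$. Therefore
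$$\overline V=\min_{s\le\tau}\max\{A,B\}=\max\Big\{A(\tau),\max_{s\le\tau}\min\{A,B\}\Big\}.$$
So in case (a), the only error in $\overline V$ is that a component may hand off to itself, using two incompatible controls.

## IV. Quadrotor Collision Avoidance

Consider the relative dynamics used in [1], with any number of axes:
$$\dot p_i=v_i,\qquad\dot v_i=u_i-d_i,\qquad|u_i|\le\bar u_i,\quad|d_i|\le\bar d_i,\qquad l_i=|p_i|-r_i.$$
Assume that $a_i=\bar u_i-\bar d_i\ge0$. To make the dynamics bounded, clip $v_i$ in the first equation at a level that no trajectory under discussion reaches.

### A. Exact Value Function

Each axis is evader-dominant, with net acceleration bounded by $a_i$. To check (17), take a trajectory with $l_i>c$ at time $s$. If $l_i>c$ on all of $[0,s]$, then $A_i>c$. Otherwise there is a time $s'\le s$ at which $l_i>c$ and $|p_i|$ has a positive derivative. Zero net acceleration from then on keeps $l_i>c$, so $B_i>c$.

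By Theorem 3(a), formula (16) is exact for all $N$, all $a_i\ge0$ and all $r_i$. It requires only two-dimensional PDEs.

### B. Comparison with the Fixed-Time Formula

Take two axes with $r_1=r_2=1$, $a_1=2$, $a_2=1/16$ and $\tau=4$. Start from
$$(p_1,v_1,p_2,v_2)=(-16,8,0,0).$$
Every trajectory of the equivalent control system has $p_1(4)\ge-16+32-16=0$, so $p_1$ vanishes at some time in $[0,4]$. Also $|p_2|\le1/2$ on $[0,4]$. Hence $V(4,z)\le-1/2$. However,
$$V_1(s,x_1)=|8s-16|+s^2-1\ge3\qquad\text{for all }s\in[0,4].$$
Thus $\overline V(4,z)\ge3$, and Theorem 1 of [1] fails at this state. The first axis can be outside its target at any one prescribed time, by braking or by accelerating, but it must cross the target. Capping the $l_i$ at a large constant makes them bounded and changes none of these values.

The nonemptiness condition in [6] does not repair the formula. Replace $l_1$ by $\min\{l_1,100-p_1\}$. The values at $z$ are unchanged, while every fixed-time reachable set with horizon at most $4$ now contains $(200,0,0,0)$.

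The 4D experiment in [1] uses identical axes, and there $\overline V=V$ does hold. Let $N\ge2$, $a_i=a$ and $r_i=r$. By Remark 2, it suffices to show that $A_i(s,x_i)>c$ and $B_i(s,x_i)>c$, with $s\le\tau$, imply $\underline V(\tau,z)>c$. This is trivial for $c<-r$. Otherwise, consider the two witnessing trajectories at time $s$.

- If they lie on the same side of the origin, full acceleration toward that side dominates both. Hence $A_i(\tau,x_i)>c$.
- If they lie on opposite sides, then $as^2>2(r+c)$. Any other axis $j$ has $V_j(s,x_j)\ge as^2/2-r>c$. By (17), either $A_j(s,x_j)>c$ or $B_j(s,x_j)>c$, and each gives a handoff between distinct axes.

This explains the numerical agreement reported in [1].

## V. Conclusions and Future Work

The reachability value of a decoupled differential game is recovered exactly by protocols evaluated one component at a time. For a fixed horizon, component dimension, data bound and accuracy, its value at a given state can be approximated in time linear in the number of components. The general algorithm is mainly of theoretical interest because of its dependence on the accuracy. For the two classes in Theorem 3, the exact value needs only two low dimensional solves per component.

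The exponent $2\bar n$ in Theorem 1 does not match the exponents $\bar n-1$ and $\bar n-2$ in Theorem 2, and we leave this gap open. It would also be useful to extend protocols to the subsystems with shared states and controls considered in [6].
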